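\documentclass[11pt,a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.7cm]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{example}{Example}[section]
\newtheorem{remark}{Remark}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\Fb}{\overline{F}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\sgn}{sgn}

\begin{document}
\title{Imputation rules that preserve Leadbetter's condition\\
in a periodically controlled sequence}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{quote}
{\bf Abstract:} Ferreira, Martins and Temido studied a stationary sequence that is
always recorded at the multiples of $T$, and independently with probability $p$
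elsewhere. They replaced each lost value by the largest value recorded since the last
control, and proved that the imputed sequence inherits Leadbetter's condition $D(u_n)$.
We determine how far this extends among all rules that build the replacement from those
recorded values by maxima and minima. The rules fall into four explicit types,
represented for $T\geq4$ by the maximum, the upper median, the minimum and the lower
median. The first two types always preserve $D(u_n)$. The last two may destroy it, and
we find the exact mixing rate that prevents this. Let $\psi$ be continuous,
nondecreasing and unbounded. A bound $O(1/\psi(\ell))$ on Leadbetter's coefficient at
lag $\ell$, uniform in the level and the sample size, guarantees $D(u_n)$ at all levels
after imputation if and only if $\log\psi(x\psi(x))$ grows faster than $\log x$ (third
type) or faster than $\sqrt x$ (fourth type). When the mean number of exceedances is
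bounded, all the rules preserve $D(u_n)$, with a loss in the coefficient whose order
separates the four types.

{\bf Résumé:} Nous classons les règles d'imputation formées de maxima et de minima des
valeurs enregistrées depuis le dernier contrôle périodique, les pannes étant
indépendantes. Deux types de règles conservent toujours la condition $D(u_n)$ de
Leadbetter. Pour les deux autres, nous construisons des contre-exemples et déterminons
exactement les vitesses uniformes de mélange qui garantissent sa conservation.
\end{quote}

\section{Introduction and preliminary results}

Measuring devices fail, and the gaps they leave in a time series are usually filled
before the series is analysed. Anyone interested in its extremes then needs to know
whether the completed series still has the weak long range dependence on which extreme
value theory rests. The standard form of that hypothesis is condition $D(u_n)$ of
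Leadbetter (1974).

Extremes under random failures were studied by Weissman and Cohen (1995) and by Hall and
H\"usler (2006). Ferreira, Martins and Temido (2019) introduced a periodic control, and
filled each gap with the largest value recorded since the last control. Their
Theorem~3.1 states that this operation preserves $D(u_n)$, and their computation of the
extremal index is built on it. Ferreira and Ferreira (2022) give a similar statement for
imputation by the last available record. Both arguments use the same fact: given the
failures, a maximum of imputed values is a maximum of underlying values. This is false
if one imputes a minimum or a median. Such rules obviously transmit the stronger
condition $\Delta(u_n)$ of Hsing {\it et al.} (1988), which concerns all events
generated by the exceedances. We know of no earlier work that decides the question for
$D(u_n)$ itself.

Let $T\geq2$, $p\in\,]0,1[$ and $q=1-p$. Let $\{X_n\}_{n\geq0}$ be stationary, with
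marginal distribution function (d.f.) $F$ and tail $\Fb=1-F$. Let $\{U_n\}_{n\geq0}$ be
independent variables, independent of $\{X_n\}$, with $U_{kT}=1$ and all the others
Bernoulli with parameter $p$. Put $B=\{0,\ldots,T-1\}$. We call $kT+B$ the $k$th
\emph{cycle}, and $(A-kT)\cap B$ the \emph{trace} of a set $A\subset\Z$ on it.

A \emph{rule} is a family of functions $\phi_{j,R}$, indexed by $1\leq j<T$ and
$\{0\}\subset R\subset\{0,\ldots,j-1\}$, where $\phi_{j,R}$ is formed from the variables
$x_i$, $i\in R$, by finitely many operations $\vee$ and $\wedge$. The imputed sequence
is given by $Y_{kT}=X_{kT}$ and
\begin{equation}\label{model}
Y_{kT+j}=U_{kT+j}X_{kT+j}+(1-U_{kT+j})\,\phi_{j,R}(X_{kT+i},\,i\in R),
\end{equation}
with $R=\{i:0\leq i<j,\ U_{kT+i}=1\}$. The model of Ferreira {\it et al.} (2019) is the
maximum rule, $\phi_{j,R}=\bigvee_{i\in R}x_i$. Throughout, $c$ and $C$ are positive
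constants that depend only on $T$, $p$ and the rule, and may change from line to line.

For a sequence $\{W_n\}$ write $M^W(I)=\bigvee_{i\in I}W_i$ and
\[
\kappa^W_u(I,J)=\big|P(M^W(I\cup J)\leq u)-P(M^W(I)\leq u)\,P(M^W(J)\leq u)\big|.
\]
For real $\ell\geq1$, let $\alpha^W_{n,\ell}(u)$ be the supremum of $\kappa^W_u(I,J)$
over all $I,J\subset\{0,\ldots,n-1\}$ with $\min J-\max I\geq\ell$. Condition $D(u_n)$
requires that $\alpha^W_{n,\ell_n}(u_n)\to0$ for some $\ell_n=o(n)$. We also put
\[
\alpha^W(\ell)=\sup_{n,u}\alpha^W_{n,\ell}(u).
\]
If $\alpha^W(\ell)\to0$, then $D(u_n)$ holds for every sequence $\{u_n\}$.

Whether $\phi_{j,R}$ exceeds $u$ depends only on which of its arguments do. For
$I,A\subset B$ we may therefore define $h_I(A)$ as the probability, over the failures,
that $M^Y(I)\leq u$ when $\{i\in B:X_i>u\}=A$. The function $h_I$ does not involve $u$
or the law of $\{X_n\}$. It is nonincreasing, depends only on $A\cap[0,\max I]$, and
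satisfies $h_I(\emptyset)=1$. Let
\[
S_I=\{i\in B:h_I(\{i\})<1\}
\]
be the set of positions at which a lone exceedance can be seen from $I$. We fix
$\eta_0\in\,]0,1/2]$ such that $h_I(A)\leq1-\eta_0$ whenever $h_I(A)<1$.

Put $e_J(A)=\ind\{A\cap J=\emptyset\}$. By M\"obius inversion, a function $g$ on the
subsets of a set $B'\subset B$ has the unique expansion
\begin{equation}\label{mobius}
g=\sum_{J\subset B'}\widehat g(J)e_J,\qquad
\widehat g(J)=\sum_{J'\subset J}(-1)^{|J\setminus J'|}g(B'\setminus J'),
\end{equation}
and $\sum_J\widehat g(J)=g(\emptyset)$. We call $g$ a \emph{mixture} if
$g(\emptyset)=1$ and $\widehat g\geq0$. Consider the following conditions, each required
for all $I,A\subset B$.
\begin{itemize}
\item[(C1)] $h_I$ is a mixture.
\item[(C2)] $h_I(A)=h_I(A\cap S_I)$.
\item[(C3)] $h_I(A)=1$ whenever $A\cap S_I=\emptyset$.
\end{itemize}
Under (C1), every $J$ with $\widehat h_I(J)>0$ lies in $S_I$. So (C1) implies (C2),
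which in turn implies (C3). The rule is of \emph{type} 1, 2 or 3 according to the first
of these conditions that holds, and of type 4 if none does.

\begin{example}\label{ex:types}
The maximum rule is of type 1, and so is imputation by the last record. Indeed, given
the failures, the indicator of $\{M^Y(I)\leq u\}$ is one of the functions $e_J$.

For $T\geq4$ the upper median is of type 2. The upper median of one or two values is
their maximum, so $S_I=\{0,\ldots,\max I\}$ and (C2) holds. The median of three values
gives $\widehat h_{\{3\}}(\{0,1,2\})=-2p^2q$, so (C1) fails.

For $T\geq3$ the minimum is of type 3. Here $S_I=I\cup\{0\}$ for $I\neq\emptyset$, and
no imputed value is larger than the controlled one, which gives (C3). Condition (C2)
fails because $h_{\{2\}}(\{0\})=1-q^2$ and $h_{\{2\}}(\{0,1\})=1-q$.

For $T\geq4$ the lower median is of type 4, because
$h_{\{3\}}(\{1\})=h_{\{3\}}(\{2\})=1$ and $h_{\{3\}}(\{1,2\})=1-p^2q$.
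\end{example}

We shall prove that the theorem of Ferreira {\it et al.} extends to a rule if and only if
the rule is of type 1 or 2. For the other types we find exactly what must be assumed
instead. Call $\psi:[1,\infty[\,\to[1,\infty[$ a \emph{rate} if it is continuous,
nondecreasing and unbounded, and put
\[
\Lambda(x)=\log\psi\big(x\psi(x)\big).
\]
The hypothesis $\alpha^X(\ell)=O(1/\psi(\ell))$ guarantees $D(u_n)$ for $\{Y_n\}$ at all
levels if and only if
\begin{equation}\label{crit}
\lim_{x\to\infty}\frac{\Lambda(x)}{\log x}=\infty\quad\text{(type 3)},\qquad\qquad
\lim_{x\to\infty}\frac{\Lambda(x)}{\sqrt x}=\infty\quad\text{(type 4)}.
\end{equation}
No power $x^b$ is enough for either type. The rates $\exp((\log x)^b)$, $b>1$, are
enough for the minimum but not for the lower median. The rates $\exp(x^b)$, $b>0$, are
enough for both. The boundary for type 4 is \emph{half-exponential}, in the sense that
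two applications of $\psi$ are needed to reach $e^{\sqrt x}$.

The table summarizes the results. Its third column gives the worst value of the
coefficient of $\{Y_n\}$ when that of $\{X_n\}$ is at most $a$ and $n\Fb(u)\leq12$, as
$a\to0$ (Theorems \ref{th:upper} and \ref{th:lower}).
\begin{center}
\begin{tabular}{clll}
\hline
Type & Example ($T\geq4$) & Worst coefficient & $D(u_n)$ at all levels\\ \hline
1 & maximum & at most $a$ & inherited\\
2 & upper median & between $a^{1-c}$ and $2a^{c}$ & inherited\\
3 & minimum & $\exp\big(-\Theta(\sqrt{\log(1/a)})\big)$ & needs \eqref{crit}\\
4 & lower median & $\Theta\big(1/\log^{2}(1/a)\big)$ & needs \eqref{crit}\\ \hline
\end{tabular}
\end{center}

Section 2 contains the positive results. They rely on analytic continuation, which was
used to undo random erasures in a different problem by Moitra and Saks (2013), De
{\it et al.} (2017) and Polyanskiy {\it et al.} (2017). Section 3 contains the
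counterexamples. The one for type 4 starts from the degree bound of Nisan and Szegedy
(1994), used in dual form as in Sherstov (2011). That step adapts the known fact that a
conjunction of $m$ disjoint two-variable disjunctions cannot be approximated with
$2^{o(\sqrt m)}$ monomials; see Chattopadhyay {\it et al.} (2025, Section 1.1).

\begin{remark}
Ferreira {\it et al.} display the coefficient for intervals $I$ and $J$ only. Their proof
uses arbitrary sets, as in Leadbetter's definition, and this cannot be avoided. Take
independent unit Fr\'echet variables $Z_n,Z'_n$, and choose by one fair coin between the
sequences
\[
\tfrac12(Z_n\vee Z_{n-1})\qquad\text{and}\qquad
\tfrac14(Z'_n\vee Z_n\vee Z_{n-1}\vee Z_{n-2}).
\]
In both, the maximum of $m$ consecutive terms has d.f. $e^{-(m+1)/(2u)}$, so the interval
coefficient vanishes for $\ell\geq3$. After imputation with $T=2$, the probability that
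$[n/3]$ consecutive terms are at most $n$ tends to $e^{-1/6}$ in the first case and to
$e^{-(3+p)/24}$ in the second. These limits differ, so the interval condition fails for
$\{Y_n\}$ at $u_n=n$.
\end{remark}

\section{Inheritance of the dependence condition}

Condition $D(u_n)$ controls covariances of products of mixtures. We reach the functions
$h_I$ by propagating this control through the complex domain.

The two-constants theorem (Ransford 1995) says that a holomorphic function bounded by $M$
in a half-disc, and by $\beta M$ on its diameter, is bounded by $M\beta^{\omega}$, where
$\omega$ is the harmonic measure of the diameter. In the unit half-disc,
$\omega(z)\geq1-\frac4\pi\arctan|z|\geq\frac13$ for $|z|\leq\frac12$. This gives the
following fact, for $0<\beta\leq1$.
\begin{itemize}
\item[(F)] If $f$ is holomorphic and bounded by $M$ in a disc with real centre, and
$|f|\leq\beta M$ on the real diameter, then $|f|\leq M\beta^{1/3}$ in the concentric disc
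of half the radius.
\end{itemize}
We need a version in many variables whose exponent does not depend on their number.

\begin{lemma}\label{lem:prop}
Let $\Phi$ be a polynomial on $\mathbb{C}^d$ with $|\Phi|\leq M$ on the closed unit
polydisc. Let $\beta,\eta,\rho\in\,]0,1]$, and let $x,w\in[0,1[^d$ satisfy
$\eta\leq(1-w_i)/(1-x_i)\leq1/\eta$ for all $i$. Suppose that $|\Phi(y)|\leq\beta M$ for
every real $y$ with $|y_i-x_i|\leq\rho(1-x_i)$ for all $i$. Then
\[
|\Phi(w)|\leq M\beta^{\,\eta/(3\log(8/\rho))}.
\]
\end{lemma}

\begin{proof}
If $\eta=1$ then $w=x$, so assume $\eta<1$. Put
\[
\lambda_i=\frac{w_i-x_i}{(1-\eta)(1-x_iw_i)},\qquad
y_i(z)=\frac{x_i+\lambda_iz}{1+x_i\lambda_iz}.
\]
For $0\leq s\leq t<1$ we have
$1-\frac{t-s}{1-st}=\frac{(1-t)(1+s)}{1-st}\geq\frac{1-t}{1-s}$. Hence
$|\lambda_i|\leq1$, and $y_i$ maps the unit disc into itself. Also $y_i(1-\eta)=w_i$, and
for real $z$ with $|z|\leq\rho/4$,
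\[
|y_i(z)-x_i|\leq\frac{2|z|}{1-|z|}(1-x_i)\leq\rho(1-x_i).
\]
By (F), the function $f(z)=\Phi(y(z))$ is bounded by $M\beta^{1/3}$ for $|z|\leq\rho/8$.
For $\rho/8\leq|z|<1$, Hadamard's three circles theorem gives
$|f(z)|\leq M\beta^{\log(1/|z|)/(3\log(8/\rho))}$. In either case the claim follows on
taking $z=1-\eta$, since $-\log(1-\eta)\geq\eta$.
\end{proof}

\begin{theorem}\label{th:upper}
Let $I,J\subset\{0,\ldots,n-1\}$ satisfy $\min J-\max I\geq\ell+T$. Let
$a\in\,]0,1/2]$ and $\tau\geq1$ be such that
\[
\alpha^X_{n,\ell}(u)\leq a,\qquad \min\{n,\,T|I\cup J|\}\,\Fb(u)\leq\tau,
\]
and put $L=\log(1/a)$. Then
\[
\kappa^Y_u(I,J)\leq
\begin{cases}
a&\text{for type 1},\\
2a^c&\text{for type 2},\\
2\tau\delta+2a^{c/\log(1/\delta)}&\text{for type 3 and every }\delta\in\,]0,1/2],\\
C\tau/L^2&\text{for every type}.
\end{cases}
\]
For type 3, the choice $\delta=\frac12e^{-\sqrt L}$ gives the bound
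$C\tau e^{-c\sqrt L}$.
\end{theorem}

\begin{proof}
Only the cycles that meet $I\cup J$ matter, and none of them meets both sets. For such a
cycle $k$, let $I_k$ be the trace of $I\cup J$ and put
\[
h_k=h_{I_k},\quad S_k=S_{I_k},\quad B_k=\{0,\ldots,\max I_k\},\quad
A_k=\{i\in B_k:X_{kT+i}>u\}.
\]
Then $E\sum_k|A_k|\leq\tau$. Let $g=(g_k)$ be a family of complex functions on the
subsets of the $B_k$, with $g_k(\emptyset)=1$. Let $G_I$ and $G_J$ be the products of the
$g_k(A_k)$ over the cycles that meet $I$ and $J$, respectively, and set
\[
\Gamma(g)=E(G_IG_J)-E(G_I)E(G_J).
\]
This is a polynomial in the coordinates $g_k(A)$, $A\neq\emptyset$, and it is bounded by
2 on the unit polydisc. Failures in different cycles are independent, so
$\kappa^Y_u(I,J)=|\Gamma(h)|$.

If all the $g_k$ are mixtures, expanding the products writes $\Gamma(g)$ as an average of
covariances of the kind that define $\alpha^X_{n,\ell}(u)$. Thus
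\begin{equation}\label{mix}
|\Gamma(g)|\leq a\quad\text{if all the $g_k$ are mixtures.}
\end{equation}
This settles type 1. For the other cases, note from \eqref{mobius} that changing the
values of a function by at most $\rho$ changes its coefficients by at most $2^T\rho$.

\emph{Type 2.} By (C2) we may replace $B_k$ by $S_k$ and $A_k$ by $A_k\cap S_k$. The
function $x_k(A)=2^{-|A|}$ is a mixture whose coefficients are all at least $2^{-T}$. For
nonempty $A\subset S_k$, both $1-x_k(A)$ and $1-h_k(A)$ lie in $[\eta_0,1]$. Apply
Lemma~\ref{lem:prop} to $\Gamma$ with $w=h$, $M=2$, $\beta=a$, $\eta=\eta_0$ and
$\rho=4^{-T}$.

\emph{Type 3.} Put
\[
x_k(A)=2^{-|A\cap S_k|}(1-\delta)^{|A\setminus S_k|},\qquad
w_k(A)=h_k(A)(1-\delta)^{|A\setminus S_k|}.
\]
The function $x_k$ is the mean of $e_{J'}$ for a random set $J'$ that independently
contains each point of $S_k$ with probability $1/2$ and each other point of $B_k$ with
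probability $\delta$. Its coefficients are therefore at least $\delta^T$. If a nonempty
set $A$ misses $S_k$, then $x_k(A)=w_k(A)<1$ by (C3). If $A$ meets $S_k$, both values are
at most $1-\eta_0$. Lemma~\ref{lem:prop}, with $\eta=\eta_0$ and $\rho=(\delta/2)^T$,
gives $|\Gamma(w)|\leq2a^{c/\log(1/\delta)}$. Finally,
$|h_k(A)-w_k(A)|\leq\delta|A|$, so $|\Gamma(h)-\Gamma(w)|\leq2\tau\delta$.

\emph{Any type.} The families of mixtures form a convex set $\mathcal K$ in the real cube
with coordinates in $[0,1]$. It contains the point $1=(1,\ldots,1)$. It also contains the
cube $\|g-x^0\|_\infty\leq\rho_0$, where $x^0_k(A)=2^{-|A|}$ and $\rho_0=4^{-T}$. For
$0<\eps\leq1/2$ put
\[
x=1-\eps(1-x^0),\qquad w=(1-\eps^2)h,
\]
where the operations act on the coordinates with $A\neq\emptyset$. By convexity,
$\mathcal K$ contains the cube $\|y-x\|_\infty\leq\eps\rho_0$. The coordinates of $1-x$
lie in $[\eps\rho_0,\eps]$ and those of $1-w$ lie in $[\eps^2,1]$. We may therefore use
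Lemma~\ref{lem:prop} with $\eta=\eps\rho_0$ and $\rho=\rho_0/2$. With $\eps=1/2$ it gives
$|\Gamma(\frac34h)|\leq2a^c$.

Consider now the polynomial $\dot\Gamma(g)=\frac{d}{dz}\Gamma(zg)\big|_{z=1}$.
Differentiation multiplies each product by the number of its factors with
$A_k\neq\emptyset$, so $|\dot\Gamma|\leq2\tau$ on the unit polydisc. Let $y$ be real with
$\|y-x\|_\infty\leq\eps\rho_0/2$. Its coordinates lie in $[0,1-\eps\rho_0/2]$. For
$|z-1|\leq\eps\rho_0/2$, the point $zy$ is thus in the unit polydisc, and it is in
$\mathcal K$ when $z$ is real. By \eqref{mix}, (F) and Cauchy's estimate,
\[
|\dot\Gamma(y)|\leq\frac{8a^{1/3}}{\eps\rho_0}.
\]
The claim is trivial for bounded $L$. For large $L$ and $\eps\geq1/L$, the last bound is
at most $a^{1/4}$. Lemma~\ref{lem:prop}, with $M=2\tau$ and $\beta=a^{1/4}$, then yields
\[
|\dot\Gamma((1-\eps^2)h)|\leq C\tau e^{-cL\eps}.
\]
This also holds for $\eps<1/L$, because $|\dot\Gamma|\leq2\tau$. Substituting
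$z=1-\eps^2$, we obtain
\[
|\Gamma(h)|\leq|\Gamma(\tfrac34h)|+\int_{3/4}^1|\dot\Gamma(zh)|\,\frac{dz}z
\leq2a^c+C\tau\int_0^\infty\eps e^{-cL\eps}\,d\eps\leq\frac{C\tau}{L^2}.\qedhere
\]
\end{proof}

In two situations no rate is needed. The second one also gives a converse to the theorem
of Ferreira {\it et al.}

\begin{theorem}\label{th:inherit}\leavevmode
\begin{enumerate}
\item[\bf a)] If the rule is of type 1 or 2 and $D(u_n)$ holds for $\{X_n\}$, then it
holds for $\{Y_n\}$.
\item[\bf b)] If $n\Fb(u_n)$ is bounded then, for every rule, $D(u_n)$ holds for
$\{Y_n\}$ if and only if it holds for $\{X_n\}$.
\end{enumerate}
\end{theorem}

\begin{proof}
Theorem~\ref{th:upper} gives everything except the passage from $\{Y_n\}$ to $\{X_n\}$.
Order the subsets $I$ of $B$ by the value of $\sum_{i\in I}2^i$, and condition on the
failures. If all of $I$ is recorded, the indicator of $\{M^Y(I)\leq u\}$ is $e_I$.
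Otherwise let $j$ be the largest unrecorded element of $I$. The indicator is then
$e_{I\cap]j,T[}$ times a function of $A\cap[0,j[$, so it is a combination of functions
$e_J$ with $J$ before $I$.

By this triangularity, the $h_I$ with $I\subset B_k$ form a basis of the functions on the
subsets of $B_k$. Their convex hull therefore contains a cube of some half-side
$\rho_0\geq c$, and it contains $h_\emptyset=1$. Let $\mathcal K$ be the product of these
hulls. On $\mathcal K$ we have $|\Gamma|\leq\alpha^Y_{n,\ell}(u)$. The last part of the
preceding proof applies to this $\mathcal K$, with $e_{I_k}$ in place of $h_k$. It shows
that $\alpha^Y_{n,\ell}(u)\leq a$ and $n\Fb(u)\leq\tau$ imply
$\alpha^X_{n,\ell+T}(u)\leq C\tau/L^2$.
\end{proof}

At lower levels the factor $\tau$ is unbounded, and a mixing rate helps twice. At short
lags, it limits the mean number of exceedances in a set that has a fair chance of
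containing none. At long lags, it makes $L$ large. This explains why $\psi$ appears twice
in $\Lambda$.

\begin{theorem}\label{th:suff}
Let the rule be of type 3 or 4, and let $\psi$ be a rate that satisfies the corresponding
condition in \eqref{crit}. If $\alpha^X(\ell)=O(1/\psi(\ell))$, then $\{Y_n\}$ satisfies
$D(u_n)$ for every sequence $\{u_n\}$.
\end{theorem}

\begin{proof}
Let $\alpha^X(\ell)\leq K/\psi(\ell)$ for all $\ell\geq1$, and fix $\lambda>1$. For large
$n$ define $x=x_n$ by $x\psi(x)=n/\lambda$, so that $x_n\to\infty$. Put
$d=\lceil\lambda^2x\rceil$.

Any $I\subset\{0,\ldots,n-1\}$ has a subset $I'$ with $|I'|\geq|I|/d$ that lies in one
residue class modulo $d$. Condition on the failures, and split off the recorded points of
$I'$ one at a time. This takes at most $n/d$ steps, each with an error of at most
$\alpha^X(d)$. Averaging over the failures gives
\[
P(M^Y(I)\leq u)\leq(1-p\Fb(u))^{|I'|}+\frac nd\,\frac K{\psi(d)}
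\leq e^{-p|I|\Fb(u)/d}+\frac K\lambda.
\]

Now let $I,J\subset\{0,\ldots,n-1\}$ satisfy $\min J-\max I\geq n/\lambda+T$. The
covariance of two events is, in absolute value, at most the smaller of their
probabilities. So if $|I|\Fb(u)$ or $|J|\Fb(u)$ is at least $\lambda d$, then
$\kappa^Y_u(I,J)\leq e^{-p\lambda}+K/\lambda$.

Otherwise Theorem~\ref{th:upper} applies with $\tau=2T\lambda d=O(x)$ and
$a=K/\psi(n/\lambda)$, that is, with $L=\Lambda(x)-\log K$. For type 3, with
$\delta=x^{-2}$, it gives the bound $O(1/x)+2e^{-cL/\log x}$. For type 4 it gives
$O(x/L^2)$. These tend to zero by \eqref{crit}, uniformly in $u$, $I$ and $J$. Hence
\[
\limsup_{n\to\infty}\ \sup_u\ \alpha^Y_{n,\,n/\lambda+T}(u)\leq e^{-p\lambda}+K/\lambda.
\]
It remains to let $\lambda=\lambda_n$ tend to infinity slowly enough.
\end{proof}

\section{Counterexamples and lower bounds}

We shall give each cluster of exceedances a sign that maxima of $\{X_n\}$ can hardly
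detect, but that the imputation reveals. The signs will then carry dependence over long
distances.

Let the rule be of type 2, 3 or 4. Fix a set $I\subset B$ for which (C1), (C2) or (C3),
respectively, fails. Put $h=h_I$ and, for finite $A\subset\Z$,
\[
H(A)=\prod_{k\in\Z}h\big((A-kT)\cap B\big).
\]
For a multiple $N$ of $T$, an \emph{$(N,\eps,v)$-cluster} is a random pair $(Q,\sigma)$,
with $Q\subset\{0,\ldots,N-1\}$ and $\sigma=\pm1$, such that
\begin{equation}\label{cluster}
|E(\sigma e_J(Q))|\leq\eps\quad\text{for all }J\subset\Z,\qquad
|E(\sigma H(Q))|\geq v.
\end{equation}
Taking $J=\emptyset$ shows that $|E\sigma|\leq\eps$. If we place $k$ independent copies
side by side and multiply their signs, both expectations factorize. This
\emph{concatenation} is therefore a $(kN,\eps^k,v^k)$-cluster.

\begin{lemma}\label{lem:cluster}\leavevmode
\begin{enumerate}
\item[\bf a)] For type 2 there is a $(T,\eps_0,v_0)$-cluster with $0<\eps_0<v_0<1$.
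\item[\bf b)] For type 3 and every $m\geq1$ there is an $(mT,1/(2m),c)$-cluster.
\item[\bf c)] For type 4 and every $m\geq1$ there is an $(mT,e^{-c\sqrt m},c)$-cluster.
\end{enumerate}
\end{lemma}

\begin{proof}
{\bf a)} The $e_J$ form a basis, so there is a signed measure $\nu$ on the subsets of $B$
with $\sum_A\nu(A)e_J(A)=\sgn\widehat h(J)$ for all $J\subset B$. The coefficients of $h$
add up to 1, and one of them is negative. Hence
$\sum_A\nu(A)h(A)=\sum_J|\widehat h(J)|>1$. Put $\eps_0=1/\sum_A|\nu(A)|$, give $Q$ the
law $\eps_0|\nu|$, and let $\sigma=\sgn\nu(Q)$. Then $|E(\sigma e_J(Q))|\leq\eps_0$ and
$\eps_0<E(\sigma H(Q))\leq1$.

{\bf b)} Since (C2) fails, there are $i\in B\setminus S_I$ and
$A\subset B\setminus\{i\}$ with $h(A\cup\{i\})<h(A)$. Let $\zeta_0,\ldots,\zeta_{m-1}$ be
fair bits and let $k_0$ be uniform on $\{0,\ldots,m-1\}$, all independent. Put
\[
Q=\{kT+i:\zeta_k=1\}\cup(k_0T+A),\qquad\sigma=(-1)^{\zeta_{k_0}}.
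\]
As $h(\{i\})=1$, we have $E(\sigma H(Q))=\frac12\big(h(A)-h(A\cup\{i\})\big)>0$.

Suppose that $J$ contains $t$ of the points $kT+i$, $0\leq k<m$, and condition on $k_0$.
If $k_0T+i\notin J$, then $\sigma$ is centred and independent of $e_J(Q)$. In any case
the conditional mean of $e_J(Q)$ is at most $2^{-t}$. Therefore
$|E(\sigma e_J(Q))|\leq t2^{-t}/m\leq1/(2m)$.

{\bf c)} Let $A$ be a minimal subset of $B\setminus S_I$ with $h(A)<1$. It has at least
two points, so it splits into disjoint nonempty sets $A'$ and $A''$, and
$h(A')=h(A'')=1$. Let $\pi_0$ be the uniform law on $\{A',A''\}$ and $\pi_1$ the uniform
law on $\{\emptyset,A\}$. The mean of $h$ is 1 under $\pi_0$ and $w=(1+h(A))/2<1$ under
$\pi_1$. The means of $e_J$ under $\pi_0$ and $\pi_1$ are $0$ and $1/2$ if $J$ meets both
$A'$ and $A''$, and they are equal otherwise.

Put $d=\frac13\sqrt{(1-w)m}$. Following Nisan and Szegedy, suppose that a real polynomial
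$f$ satisfies $|f(s)-w^s|\leq(1-w)/4$ for $s=0,\ldots,m$. Then
$\beta=\max_{[0,m]}|f'|\geq(1-w)/2$, and $|f|\leq2+\beta/2$ on $[0,m]$. Markov's
inequality, $\beta\leq2(\deg f)^2m^{-1}\max_{[0,m]}|f|$, gives
$(\deg f)^2\geq m\beta/(4+\beta)\geq d^2$. By the duality of $\ell^\infty$ and $\ell^1$,
there is thus a function $\nu$ on $\{0,\ldots,m\}$ such that
\[
\sum_s|\nu(s)|=1,\qquad\sum_s\nu(s)w^s\geq\frac{1-w}4,\qquad
\sum_s\nu(s)f(s)=0\quad\text{whenever }\deg f<d.
\]

Draw $s$ from $|\nu|$, put $\sigma=\sgn\nu(s)$, and select $s$ of the first $m$ cycles
uniformly at random. Draw the traces of $Q$ independently, from $\pi_1$ on the selected
cycles and from $\pi_0$ on the other $m-s$. Then $E(\sigma H(Q))=\sum_s\nu(s)w^s$.

Suppose that the trace of $J$ meets both $A'$ and $A''$ on exactly $t$ of the $m$ cycles.
For $Q$ to miss $J$, all of these must be selected. So
\[
E(e_J(Q)\mid s)=\gamma\,2^{-t}\,\frac{s(s-1)\cdots(s-t+1)}{m(m-1)\cdots(m-t+1)},
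\]
where $\gamma\in[0,1]$ comes from the other cycles and does not depend on $s$. It follows
that $E(\sigma e_J(Q))$ vanishes if $t<d$, and has absolute value at most $2^{-d}$ if
$t\geq d$.
\end{proof}

The next lemma turns a cluster into a stationary sequence. Its second assertion holds for
index sets of any size, which will allow us to superpose infinitely many scales.

\begin{lemma}\label{lem:stat}
Take an $(N,\eps,v)$-cluster, a number $\lambda\in\,]0,1]$ and a multiple $r\geq2N$ of
$T$. There is a stationary $5r$-dependent sequence $\{\xi_n\}$ of zeros and ones, which is
a shift-equivariant function of an i.i.d. sequence, such that
\begin{enumerate}
\item[\bf a)] $P(\xi_0=1)\leq(1+2\lambda N)/r$;
\item[\bf b)] $\alpha^\xi(\ell)\leq3\eps N\,\ind\{\ell\leq5r\}+(N/r)\,\ind\{\ell\leq N\}$
for all $\ell\geq1$;
\item[\bf c)] the sequence $\{Y_n\}$ obtained from $\{\xi_n\}$ by \eqref{model} satisfies
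\[
\alpha^Y_{4r,2r}(0)\geq\lambda(cv-C\eps)-CN/r.
\]
\end{enumerate}
\end{lemma}

\begin{proof}
Write $E_Q$ for expectation over $(Q,\sigma)$ alone. Let $Z\subset\Z$ contain each integer
independently with probability $1-e^{-1/r}$. Put
\[
W=T\Z\cap[2r,4r[,\qquad b_s=\ind\{Z\cap(s+W)\neq\emptyset\}.
\]
Given $Z$, let $\Pi$ be a Poisson process of pairs $(s,A)$, with $s\in\Z$ and
$A\subset\{0,\ldots,N-1\}$, in which the pair $(s,A)$ has intensity
\[
\frac\lambda r\,E_Q\big((1+b_s\sigma)\ind\{Q=A\}\big).
\]
The total intensity at each $s$ is at most $2\lambda/r$. Define
\[
\Xi=Z\cup\bigcup_{(s,A)\in\Pi}(s+A),\qquad\xi_n=\ind\{n\in\Xi\}.
\]
We can generate $\Pi$ from $Z$ and one independent uniform variable at each site. Then
$\xi_n$ is a fixed function of the i.i.d. variables with indices in $]n-N,n+4r[$. This
gives stationarity and $5r$-dependence. Part {\bf a)} is a union bound.

{\bf b)} For finite $J$,
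\begin{equation}\label{void}
P(\Xi\cap J=\emptyset\mid Z)=e_J(Z)\,e^{-\mu(J)-\mu'(J)},
\end{equation}
where
\[
\mu(J)=\frac\lambda r\sum_sE_Q\big(1-e_J(s+Q)\big),\qquad
\mu'(J)=\frac\lambda r\sum_sb_s\,E_Q\big(\sigma(1-e_J(s+Q))\big).
\]
Only the sites $s$ for which $[s,s+N[$ meets $J$ contribute, and there are at most $N|J|$
of them. By \eqref{cluster}, each term of the second sum has absolute value at most
$2\eps$. Both $\mu$ and $\mu+\mu'$ are nonnegative. With $P_0(J)=e^{-|J|/r-\mu(J)}$ we
therefore have
\begin{equation}\label{close}
|P(\Xi\cap J=\emptyset)-P_0(J)|\leq2\eps N\,\frac{|J|}r\,e^{-|J|/r}\leq\eps N.
\end{equation}
Let $\min J_2-\max J_1\geq\ell$. At most $N$ of the intervals $[s,s+N[$ meet both sets,
and none does if $\ell>N$. Hence
\[
|P_0(J_1\cup J_2)-P_0(J_1)P_0(J_2)|\leq\mu(J_1)+\mu(J_2)-\mu(J_1\cup J_2)
\leq\frac Nr\,\ind\{\ell\leq N\}.
\]
Three applications of \eqref{close}, together with $5r$-dependence, prove the claim.

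{\bf c)} Take $I^*=(I+T\Z)\cap[0,r[$ and $J^*=T\Z\cap[3r,4r[$. Every instant of $J^*$ is
controlled, so
\[
\kappa^Y_0(I^*,J^*)=|\Cov(G_1,G_2)|,\qquad
G_1=H(\Xi\cap[0,r[),\quad G_2=e_{J^*}(\Xi).
\]
We first replace $G_1$ by
\[
G_1'=H(Z\cap[0,r[)\prod_{(s,A)\in\Pi,\ 0\leq s\leq r-N}H(s+A).
\]
The function $H$ is multiplicative over sets that share no cycle. So $G_1=G_1'$ unless
some pair has its site in $]-N,0[\,\cup\,]r-N,r[$, or some pair with site in $[0,r[$ is
within distance $2N$ of another pair or of a point of $Z$. The conditional intensity at
each site is at most $2/r$, so these events have probability at most $CN/r$.

Given $Z$, the variables $G_1'$ and $G_2$ are independent, because they involve disjoint
sets of sites. At most $2r$ sites contribute to \eqref{void} for $J=J^*$. Thus
\[
\mu(J^*)\leq2,\qquad
\big|E(G_2\mid Z)-e^{-\mu(J^*)}e_{J^*}(Z)\big|\leq4\lambda\eps.
\]
Also $E(G_1'\mid Z)=H(Z\cap[0,r[)\,\Psi$, where
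\[
\Psi=\exp\Big\{-\frac\lambda r\sum_{s=0}^{r-N}
E_Q\big((1+b_s\sigma)(1-H(s+Q))\big)\Big\}\in[e^{-2},1].
\]
The variables $\Psi$ and $e_{J^*}(Z)$ depend only on $Z\cap[2r,5r[$. The factor
$H(Z\cap[0,r[)$ is independent of them and has mean at least $e^{-1}$. It follows that
\begin{equation}\label{covlow}
\kappa^Y_0(I^*,J^*)\geq e^{-3}\,|\Cov(\Psi,e_{J^*}(Z))|-C\lambda\eps-CN/r.
\end{equation}

For $0\leq s\leq r-N$, the set $s+W$ contains $J^*$ if $T$ divides $s$, and is disjoint
from $J^*$ otherwise. In the first case $H(s+Q)=H(Q)$. Given $Z\setminus J^*$, the
variable $\Psi$ therefore takes one value $\Psi_1$ if $Z$ meets $J^*$, and otherwise the
value
\[
\Psi_0=\Psi_1e^{\lambda v'R/r},\qquad v'=E_Q\big(\sigma(1-H(Q))\big).
\]
Here $R$ is the number of multiples $s$ of $T$ in $[0,r-N]$ for which $s+W$ misses
$Z\setminus J^*$. The difference $\Psi_0-\Psi_1$ is zero or has the sign of $v'$, and
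$|\Psi_0-\Psi_1|\geq e^{-2}\lambda|v'|R/r$. With probability at least $e^{-3}$, the set
$Z\setminus J^*$ misses $[2r,5r[$, and then $R\geq r/(2T)$. Since
$P(Z\cap J^*=\emptyset)=e^{-1/T}$, we conclude that
\[
|\Cov(\Psi,e_{J^*}(Z))|=e^{-1/T}(1-e^{-1/T})\,|E(\Psi_0-\Psi_1)|
\geq c\lambda|v'|\geq c\lambda(v-\eps).
\]
Inserting this in \eqref{covlow} completes the proof.
\end{proof}

We can now show that the condition on $\psi$ in Theorem~\ref{th:suff} is necessary.

\begin{theorem}\label{th:nec}
Let the rule be of type 3 or 4, and let $\psi$ be a rate that does not satisfy the
corresponding condition in \eqref{crit}. There is a positive, stationary and ergodic
sequence $\{X_n\}$ with continuous marginal d.f. such that
\[
\alpha^X(\ell)\leq13/\psi(\ell)\quad\text{for all }\ell\geq1,
\]
while $D(u_n)$ fails for $\{Y_n\}$ along some sequence $u_n\to\infty$.
\end{theorem}

\begin{proof}
There are a constant $K$ and an unbounded set $\mathcal X$ on which
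$\Lambda(x)\leq K\log x$ (type 3) or $\Lambda(x)\leq K\sqrt x$ (type 4). Fix an integer
$k$. For large $x\in\mathcal X$, concatenate $k$ of the clusters of
Lemma~\ref{lem:cluster} with $m=[x/(kT)]$. This gives an $(N,\eps,v)$-cluster with
\[
N\leq x,\qquad v=c^k,\qquad
\eps=(2m)^{-k}\ \text{ (type 3)},\qquad \eps=e^{-ck\sqrt m}\ \text{ (type 4)}.
\]
Choose $k$ so that $k>K+1$ in the first case and $c\sqrt{k/T}>K$ in the second. Then
\[
\delta(x):=3\eps x\,e^{\Lambda(x)}\to0\quad\text{as }x\to\infty\text{ in }\mathcal X,
\]
while $v$ stays fixed.

Apply Lemma~\ref{lem:stat} with $\lambda=1$ and $r=T[x\psi(x)/(5T)]$. For large $x$ we
have $N/r\leq6/\psi(x)\leq1/2$. Moreover $\psi(\ell)\leq e^{\Lambda(x)}$ for
$\ell\leq5r$. The resulting sequence therefore satisfies
\begin{equation}\label{layer}
P(\xi_0=1)\leq\frac{18}{\psi(x)},\qquad
\alpha^\xi(\ell)\leq\frac{\delta(x)}{\psi(\ell)}+\frac6{\psi(x)}\,\ind\{\ell\leq x\}.
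\end{equation}
For large $x\in\mathcal X$, the lower bound in part c) of that lemma exceeds a constant
$c_0>0$ that does not depend on $x$.

Select such points $x_1<x_2<\cdots$, with corresponding values $r_1<r_2<\cdots$, so that
\[
\delta(x_j)\leq2^{-j},\qquad\psi(x_{j+1})\geq2\psi(x_j),\qquad r_j/\psi(x_{j+1})\to0.
\]
Take the corresponding sequences $\{\xi^{(j)}_n\}$, $j\geq1$, and an i.i.d. sequence
$\{V_n\}$ that is uniform on $]0,1[$, all independent. Define
\[
X_n=V_n+\bigvee_{j\geq1}j\,\xi^{(j)}_n.
\]
The maximum is finite by \eqref{layer} and the Borel--Cantelli lemma. The sequence is
positive and has a continuous marginal d.f. It is stationary and ergodic, being a
shift-equivariant function of an i.i.d. sequence.

Put $\xi^{(0)}_n=1$. For $j\leq u<j+1$ with $j\geq0$,
\[
P(M^X(J)\leq u)=P\big(\xi^{(j)}=0\text{ on }\{n\in J:V_n>u-j\}\big)
\prod_{i>j}P\big(\xi^{(i)}=0\text{ on }J\big).
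\]
Let $J=J_1\cup J_2$ with $\min J_2-\max J_1\geq\ell$. Each factor differs from the product
of its values at $J_1$ and $J_2$ by at most the coefficient of the sequence that it
involves. For the first factor this follows by conditioning on the independent variables
$V_n$, and the difference is zero if $j=0$. Hence, by \eqref{layer},
\[
\alpha^X(\ell)\leq\sum_{j\geq1}\alpha^{\xi^{(j)}}(\ell)
\leq\frac1{\psi(\ell)}+\sum_{j:\,x_j\geq\ell}\frac6{\psi(x_j)}\leq\frac{13}{\psi(\ell)}.
\]

Finally, $\ind\{X_n>j\}=\xi^{(j)}_n$ for all $0\leq n<4r_j$, except on an event of
probability at most $144\,r_j/\psi(x_{j+1})$, which tends to zero. Therefore
$\alpha^Y_{4r_j,2r_j}(j)\geq c_0/2$ for large $j$. So $D(u_n)$ fails for the levels
$u_n=j$, $4r_j\leq n<4r_{j+1}$.
\end{proof}

\begin{remark}
The rate $\psi(x)=x$ satisfies neither condition in \eqref{crit}. Thus every rule of type
3 or 4 destroys $D(u_n)$, at some levels, for an underlying sequence that satisfies it at
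all levels. Together with Theorem~\ref{th:inherit}~a), this proves that Theorem~3.1 of
Ferreira {\it et al.} holds exactly for the rules of types 1 and 2.
\end{remark}

The same construction shows that the orders in Theorem~\ref{th:upper} are the right ones,
up to the constant in the exponent for types 2 and 3 and up to a constant factor for
type~4. In particular, a bound that is linear in $a$ holds only for type 1.

\begin{theorem}\label{th:lower}
Let the rule be of type 2, 3 or 4, let $a>0$ be small enough, and put $L=\log(1/a)$. For
arbitrarily large $n$ there is a positive, stationary and finitely dependent sequence
$\{X_i\}$ with continuous marginal d.f. such that $n\Fb(1)\leq12$,
$\alpha^X_{n,1}(1)\leq a$ and
\[
\alpha^Y_{n,n/2}(1)\geq
\begin{cases}
a^{1-c}&\text{for type 2},\\
e^{-C\sqrt L}&\text{for type 3},\\
c/L^2&\text{for type 4}.
\end{cases}
\]
\end{theorem}

\begin{proof}
Suppose that we have $(N,\eps,v)$-clusters with $4\eps N\leq a$ and $\eps/v\to0$ as
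$a\to0$. Apply Lemma~\ref{lem:stat} with $\lambda=1/N$ and $r$ large. Put $n=4r$ and
$X_i=\xi_i+V_i$, with $\{V_i\}$ as in the preceding proof. Then $n\Fb(1)\leq12$,
$\alpha^X_{n,1}(1)\leq a$ and $\alpha^Y_{n,n/2}(1)\geq cv/N$. It remains to choose such
clusters from Lemma~\ref{lem:cluster}.

For type 2, concatenate $k$ clusters, where $k$ is the least positive integer with
$4kT\eps_0^k\leq a$. Then $v/N=a^{\log v_0/\log\eps_0+o(1)}$, and
$\log v_0/\log\eps_0<1$.

For type 3, concatenate $k=\lceil2\sqrt L\,\rceil$ clusters with $m=2^k$. Then
$\eps\leq2^{-k^2}\leq a^2$, while $N$ and $1/v$ are at most $e^{C\sqrt L}$.

For type 4, take one cluster with $m=\lceil CL^2\rceil$, where $C$ is so large that
$\eps\leq a^2$.
\end{proof}

The maximum of $Y_0,\ldots,Y_n$ is the largest recorded value, whatever the rule. The
choice of rule can, however, affect the limit laws of subsequences, such as the readings
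at a fixed position of the cycle. We return to Example~\ref{ex:types} to show that the
conclusion of the extremal types theorem can fail for them.

\begin{example}[\bf minimum rule with $T=3$]
Take $I=\{2\}$, $A=\{0\}$ and $i=1$ in Lemma~\ref{lem:cluster}~b), and concatenate two
copies. We get a cluster $(Q_m,\sigma_m)$ with $N=6m$, $\eps=(2m)^{-2}$,
$E\sigma_m=0$ and
\[
E(\sigma_mH(Q_m))=v:=(pq/2)^2,\qquad EH(Q_m)=w:=(1-q^2-pq/2)^2.
\]
If 3 does not divide $s$, a shift by $s$ moves the points $3k+1$ to positions in
$S_I=\{0,2\}$. In that case $EH(s+Q_m)\leq(1-\eta_0/2)^{2m}$, which tends to zero.

Toss one fair coin $b=\pm1$. Given $b$, take a Poisson process of triples $(s,z,A)$, with
$s\in\Z$ and $z>1$, of intensity
\[
E_Q\big((1+b\sigma_m)\ind\{Q_m=A\}\big)\,z^{-2}\,dz,\qquad m=\lceil\log z\rceil.
\]
Let $X_n$ be the maximum of an independent unit Fr\'echet variable $Z_n$ and of the
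heights $z$ of the triples with $n\in s+A$. This sequence is stationary, but it is a
mixture over $b$ and we do not claim that it is ergodic.

The mean number of triples with $z>u$ for which $[s,s+6m[$ covers a given instant is
$O(u^{-1}\log u)$. For these triples $2\eps N\leq3/\log u$. We repeat the proof of
Lemma~\ref{lem:stat}~b), with $\{n:Z_n>u\}$ in place of $Z$. Now
$|\mu'(J)|\leq3|J|/(u\log u)$, and we obtain
\[
\sup_n\alpha^X_{n,1}(u)=O(1/\log u),\qquad u\to\infty.
\]
So $\{X_n\}$ satisfies $D(u_n)$ for every sequence $u_n\to\infty$.

Let $u=ny$ with $y>0$. The set of exceedances of $u$ is a union of pieces, namely the
points $i$ with $Z_i>u$ and the sets $s+A$ with $z>u$. With probability
$1-O(n^{-1}\log^2n)$, no two pieces meet the same cycle of $[0,3n[$ and no piece crosses
an endpoint of that interval. Outside the exceptional event, $H$ factorizes over the
pieces. The single points contribute the factor $e^{-(p+q^2)/y}$ in the limit. For the
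other pieces $m\to\infty$, and
\[
\sum_{s=0}^2E_Q\big((1+b\sigma_m)(1-H(s+Q_m))\big)\longrightarrow3-w-bv.
\]
They therefore contribute $e^{-(3-w-bv)/y}$. With $\gamma=p+q^2+3-w$, averaging over $b$
gives
\[
P\Big(\bigvee_{k=0}^{n-1}Y_{3k+2}\leq ny\Big)\longrightarrow
e^{-\gamma/y}\cosh(v/y),\qquad y>0.
\]
The only extreme value d.f. with left endpoint 0 and tail equivalent to $\gamma/y$ is
$e^{-\gamma/y}$. Hence the normalized maxima of the stationary sequence
$\{Y_{3k+2}\}_{k\geq0}$ have a nondegenerate limit that is not an extreme value law.
\end{example}

\end{document}
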